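# Optimal Bubble Riding without a Common Clock: Ordered Equilibria under Small Trading Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bubble riding game of Tangpi and Wang, traders enter at different times but all know when the bubble began, so all of them foresee the endogenous crash. We study the mean field game in which the start date is hidden and each trader knows only her own entry time, as in Abreu and Brunnermeier. Trading is continuous and carries a quadratic cost, holding costs are convex, the price trend is constant, and there is no permanent price impact. We consider *ordered* equilibria, in which a bubble that starts later bursts strictly later. They exist, for instance, whenever the entry density is log-concave.

As trading and liquidation costs vanish, we confine the lifetime of the bubble, in every ordered equilibrium and for every start date, by one explicit scalar condition. Here the entry density need only be bounded away from the origin. With position limits and uniform entry, the condition gives the Abreu–Brunnermeier formula. With quadratic holding costs and unrestricted short sales, the limiting lifetime is positive if and only if the entry distribution function $F$ satisfies $\int (F')^2/F<\infty$. In this quadratic model, with optimal liquidation after the crash and under additional conditions on $F$ and on the crash loss, there is at most one ordered equilibrium for small trading costs, and we give it explicitly.

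## 1. Introduction

Hedge funds held technology stocks through much of the dot-com boom, although they appear to have understood that prices would fall [6]. A theory of this behavior has to say how long informed traders keep a bubble alive, and why none of them can tell when it will end.

Abreu and Brunnermeier [1, 2] answer both questions with *synchronization risk*. Traders learn of the mispricing one after another, and nobody knows her place in the queue. In [2] the traders are risk neutral, face position limits and a fixed cost per trade, and become aware at a uniform rate. Within a class of equilibria satisfying a monotonicity restriction, the bubble has a unique lifetime. Brunnermeier and Morgan [5] study a finite-player version, and Doblas-Madrid [7] one with market-clearing prices. In these models the trader's decision comes down to the choice of an exit date.

Tangpi and Wang [12] made bubble riding a problem of continuous trading. They combine varying entry times with the execution costs of Almgren and Chriss [3], let the bubble burst when the average inventory falls to a threshold, and prove that the resulting mean field game (MFG) has an equilibrium. The sequel [13] treats price-dependent entry and common noise. In both papers the start of the bubble is common knowledge. In [12] the endogenous burst time is therefore a number known to everyone. As Remark 5.2 shows in our quadratic model, a bubble of this kind disappears together with the trading costs.

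This paper hides the start date. An equilibrium is then a whole *burst schedule*, which assigns a crash date to every possible start date. Traders hold different beliefs about that date, learn from the survival of the bubble, and may sell gradually and buy back. We ask whether the bubble survives in a liquid market, and for how long.

Our main result, Theorem 2.3, answers this for general convex holding costs and entry densities. It covers all equilibria with a strictly increasing schedule, with no assumption of stationarity or continuity. The formula of [2] is a special case. For the quadratic costs of [12], Theorem 2.5 gives a sharp dichotomy: the bubble survives the limit exactly when $\sqrt F$ has a square-integrable derivative. Thus short-sale constraints are not needed if awareness spreads gradually at first, whereas the uniform window of [2] does not sustain a bubble in this model. For regular data and small trading costs, the same theorem gives exact uniqueness among ordered equilibria.

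The limit is singular. Without trading costs, the crash risk can switch off for a while, and there is a continuum of ordered equilibria with arbitrarily short lifetimes (Remark 5.3). The key observation is that any positive trading cost rules out such pauses (Proposition 4.1). Selling pressure in the oldest surviving state then stays at the threshold until that state reaches the maximal age. This lets us add up the traders' optimality conditions although the individual positions and the crash intensity may oscillate rapidly.

Summing optimality conditions over a population is in the spirit of Lasry and Lions [11]. The idea that frictions help to select equilibria, and the comparison of an equilibrium with a translate at a point of contact, are familiar from Frankel and Pauzner [8]; see also Koh, Li and Uzui [10]. That comparison alone does not close the argument here, because inventories also record past crash risk. Lemma 5.1 controls this effect.

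Section 2 presents the model and the results. Section 3 studies optimal strategies and proves existence. Section 4 treats the limit of small trading costs, and Section 5 the quadratic model. A technical estimate is proved in the Appendix.

## 2. The Bubble Riding Model and Main Results

### 2.1. The Game

**2.1.1. Start Date and Entry Time.** The bubble starts at an unobserved date $\theta\in\mathbb R$ with prior $e^{-\lambda\theta}d\theta$, where $\lambda\ge0$. There is a unit mass of traders. Given $\theta$, their entry times $s$ have density $f(s-\theta)$, where $f$ is a probability density on $[0,\eta]$ with distribution function $F$. Put
$$g(r):=e^{\lambda r}f(r),\qquad G(r):=\int_{-\infty}^r g,\qquad h(r):=\frac{g(r)}{G(r)}\quad(r>0).$$
Since $e^{-\lambda\theta}f(s-\theta)=e^{-\lambda s}g(s-\theta)$, a trader entering at $s$ assigns to $\theta$ a density proportional to $g(s-\theta)$. The prior has infinite mass, but these posteriors are proper. For $\lambda>0$ they are the ones that the exponential prior of [2] produces for $s\ge\eta$.

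**2.1.2. Price Dynamics and Inventory.** Before the burst the price has constant drift $b>0$, and so reveals nothing about $\theta$. If the bubble bursts at age $a$, the price drops by $\ell(a)$. In the notation of [12], $\ell(a)=\beta_a\gamma_a$.

Holding $x$ shares costs $\Phi(x)$ per unit time. Before entry a trader holds the minimizer $x^*$ of $\Phi(x)-bx$, the best position in the absence of crash risk. After entry she chooses a trading rate $\alpha=\dot X$ and pays $\kappa\alpha^2$, where $\kappa>0$. Until the burst she learns only that it has not yet happened, so her strategy is a deterministic path.

**2.1.3. Bubble Burst Time.** The bubble bursts endogenously when the average inventory falls to a level $\zeta\in(0,x^*)$. If this has not happened by age $T$, it bursts exogenously. Write $\tau(\theta)$ for the burst date and $L(\theta):=\tau(\theta)-\theta\in(0,T]$ for the lifetime.

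We call the schedule $\tau$ *ordered* if it is strictly increasing, and *stationary* if $L$ is constant. For an ordered schedule, let
$$\Theta(t):=\inf\{\theta:\tau(\theta)>t\},\qquad A(t):=t-\Theta(t).$$
These are the start date and the age of the oldest bubble that can still be alive at time $t$. The function $\Theta$ is continuous and nondecreasing, and $\Theta(\tau(\theta))=\theta$.

Up to a normalizing constant, trader $s$ assigns to the burst date the survival function and law
$$S_s(t):=G(s-\Theta(t)),\qquad \mu_s:=-dS_s .$$
The measure $\mu_s$ is the image of $g(s-\theta)d\theta$ under $\tau$. It has no atoms, so the burst comes as a surprise to every trader.

**2.1.4. Objective and Equilibrium.** On the event $\{\tau>s\}$, trader $s$ pays
$$\int_s^\tau\big(\kappa\alpha_t^2+\Phi(X_t)-bX_t\big)dt+\ell(\tau-\theta)X_\tau+cX_\tau^2,$$
where $c\ge0$ is the cost of liquidating after the crash. We work with her net sales $Z:=x^*-X$. Set
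$$U(z):=\Phi(x^*-z)-\Phi(x^*)+bz,\qquad w(a):=\ell(a)+2cx^*,\qquad \bar w:=w(T),\qquad \bar y:=x^*-\zeta .$$
The function $U$ is convex and nonnegative, and vanishes only at $0$. Up to constants, the expected cost is
$$J_s(Z):=\int_s^\infty S_s\big(\kappa\dot Z^2+U(Z)\big)dt+\int_s^\infty\big(cZ^2-w(A)Z\big)d\mu_s. \tag{2.1}$$

Let $e_s:=\inf\{t\ge s:S_s(t)=0\}\le s+T$. A path $Z$ is admissible if it is locally absolutely continuous on $[s,e_s)$, with $Z(s)=0$ and $\int S_s\dot Z^2dt<\infty$. We put $Z=0$ outside $[s,e_s)$. Given a jointly measurable family $(Z_s)$, the *selling pressure* at time $t$ in state $\theta$ is
$$Y(t,\theta):=\int f(s-\theta)Z_s(t)\,ds,$$
and the average inventory is $x^*-Y(t,\theta)$.

**Definition 2.1.** An *ordered equilibrium* is an ordered schedule $\tau$ together with a jointly measurable family $(Z_s)$, such that each $Z_s$ minimizes $J_s$ and, for every $\theta$,
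$$Y(t,\theta)<\bar y\ \text{ for }t<\tau(\theta),\qquad Y(\tau(\theta),\theta)=\bar y\ \text{ if }L(\theta)<T.$$

Ordering plays the role of the monotonicity restriction in [2]. Compared with [12], we hide the start date and allow general holding costs. We leave out inventory noise, permanent price impact, an entry-dependent trend and a random exogenous burst. Our entry law has no atom at $0$, and our threshold is constant and applies to the average over all traders.

### 2.2. Assumptions and Main Results

The following conditions are in force throughout.

**Assumption (A).**

- (A1) $F(r)>0$ for $r>0$, and $f$ is bounded on $[\varepsilon,\eta]$ for each $\varepsilon>0$.
- (A2) $\ell:[0,T]\to[0,\infty)$ is continuous and strictly increasing.
- (A3) $\Phi:\mathbb R\to(-\infty,\infty]$ is convex and lower semicontinuous, $\Phi(x)/|x|\to\infty$ as $|x|\to\infty$, and $\Phi(x)-bx$ has a unique minimizer $x^*>0$.

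Infinite values of $\Phi$ represent position limits.

**Theorem 2.2.** *Suppose that $h$ is nonincreasing, or that $\lambda=c=0$. Then a stationary equilibrium exists for every $\kappa>0$.*

The first condition holds when $f$ is log-concave, because $g$ and $G$ are then log-concave too.

For $v\ge0$, let $d(v)$ be a maximizer of $vz-U(z)$ over $z\ge0$. This is the amount that a trader without trading costs sells when she expects crash losses of $v$ per share and unit time. Any such selection $d$ is nondecreasing. Define the nondecreasing function
$$P(a):=\int_0^a d\big(\ell(a)h(r)\big)f(r)\,dr\in[0,\infty],\qquad a\in[0,T],$$
and
$$L_-:=\sup\{a\in[0,T]:P(a)<\bar y\},\qquad L_+:=\sup\{a\in[0,T]:P(a)\le\bar y\}.$$
These two numbers coincide unless $P=\bar y$ on an interval. When they do, we write $L^*$ for the common value.

**Theorem 2.3.** *For every $\varepsilon>0$ there is $\kappa_0>0$ such that, if $0<\kappa\le\kappa_0$ and $0\le c\le\kappa_0$, every ordered equilibrium satisfies*
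$$L_--\varepsilon\le L(\theta)\le L_++\varepsilon\qquad\text{for all }\theta\in\mathbb R .$$

**Example 2.4 (Position limits).** Let $\Phi=0$ on $[0,1]$ and $\Phi=\infty$ elsewhere. Let $f$ be uniform and $\lambda>0$. Then $x^*=1$, $d(v)=\mathbf 1_{\{v>b\}}$, and $h(r)=\lambda/(1-e^{-\lambda r})$ on $(0,\eta)$. Ordered equilibria exist by Theorem 2.2. Their lifetimes converge to the smallest $a\in[\bar y\eta,T]$ such that
$$\ell(a)\ \ge\ b\,\frac{1-e^{-\lambda\bar y\eta}}{\lambda},$$
or to $T$ if there is no such $a$. This is the formula of [2], with $b$ in place of the excess growth rate and $\ell$ in place of the relative size of the bubble.

By the *quadratic model* we mean $\Phi(x)=\phi x^2$ with $\phi>0$, as in [12], and $c=\sqrt{\kappa\phi}$. With this choice, $cx^2$ is the minimal cost $\int_0^\infty(\kappa\alpha^2+\phi X^2)dt$ of unwinding $x$ shares after the crash. Put
$$m:=b-2\phi\zeta,\qquad \omega:=\sqrt{\phi/\kappa},\qquad K(r):=\omega e^{-\omega r}\mathbf 1_{\{r\ge0\}},$$
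$$I(a):=\int_0^a fh\,dr,\qquad I_\kappa(a):=\int_0^a\frac{(K*f)(K*g)}{G}\,dr .$$

**Theorem 2.5.** *Consider the quadratic model.*

*(i) As $\kappa\to0$, the lifetimes in all ordered equilibria converge to $L^*$, uniformly in $\theta$. Moreover,*
$$L^*>0\quad\Longleftrightarrow\quad\int_0^\eta\frac{f^2}{F}\,dr<\infty .$$
*When this holds, $L^*$ is the solution of $\ell(a)I(a)=m$, or $T$ if there is none in $(0,T]$.*

*(ii) Let $L_\kappa$ be the solution of*
$$\big(\ell(a)+b/\omega\big)I_\kappa(a)=m,$$
*or $T$ if there is none in $(0,T]$. For every $\kappa>0$, this is the only possible lifetime of a stationary equilibrium. The schedule $\tau(\theta)=\theta+L_\kappa$ is an equilibrium if $\lambda=0$ or if $h$ is nonincreasing.*

*(iii) Suppose that $\ell\in C^1([0,T])$ with $0<\ell'\le b$, and that $\sqrt F$ has a Lipschitz derivative on $\mathbb R$. Then for all sufficiently small $\kappa$, every ordered equilibrium satisfies $\tau(\theta)=\theta+L_\kappa$. If also $\lambda=0$ or $h$ is nonincreasing, there is therefore exactly one ordered equilibrium.*

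For example, $F(r)=\sin^4(\pi r/2\eta)$ on $[0,\eta]$ and $\ell(a)=\beta ba$ with $\beta\in(0,1]$ satisfy all the conditions in (iii), for every $\lambda\ge0$.

## 3. Optimal Strategies and Existence

### 3.1. The Trader's Problem

**Lemma 3.1.** *For every ordered schedule and every $s$, the functional $J_s$ has a unique minimizer $Z$. It is nonnegative and satisfies*
$$2\kappa S_s\dot Z=W+p\quad\text{a.e. on }(s,e_s),\qquad W(t):=\int_t^\infty w(A)\,d\mu_s ,$$
*where $p$ is nonpositive, nondecreasing, and strictly increasing on every interval on which $Z>0$. In particular,*
$$\dot Z\le\frac{\bar w}{2\kappa},\qquad 0\le Z\le\frac{\bar wT}{2\kappa}. \tag{3.1}$$

*Proof.* Write $S=S_s$. The admissible paths form a Hilbert space with squared norm $\int S\dot Z^2dt$. By Fubini's theorem, $\int w(A)Z\,d\mu_s=\int W\dot Z\,dt$. This is a bounded linear functional because $0\le W\le\bar wS$. Hence $J_s$ is strictly convex, lower semicontinuous and coercive, and has a unique minimizer $Z$.

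Let $J^+$ be the functional (2.1) with $U(Z^+)$ and $c(Z^+)^2$ in place of $U(Z)$ and $cZ^2$. Every admissible $Z'$ satisfies $J_s(Z')\ge J^+(Z')\ge J_s(Z'^+)$. So $Z\ge0$, and $Z$ also minimizes $J^+$.

Put $p:=2\kappa S\dot Z-W$, and compare $Z$ with $Z-\varepsilon\psi$ in $J^+$, where $\psi\ge0$ is Lipschitz and $\psi(s)=0$. Where $Z>0$, convexity gives
$$U\big((Z-\varepsilon\psi)^+\big)\le U(Z)-\min(\varepsilon\psi,Z)\,U(Z)/Z .$$
The term containing $c$ does not increase. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$, we obtain
$$-\int p\,\dot\psi\,dt\ \ge\ \int_{\{Z>0\}}S\,\frac{U(Z)}Z\,\psi\,dt .$$
Taking $\psi$ with compact support gives the monotonicity of $p$. Taking $\dot\psi\ge0$ gives $p\le0$, and (3.1) follows. $\square$

Since $S_s$ and $W$ are continuous, the lemma has two consequences on $(s,e_s)$:

- (P1) $Z$ has one-sided derivatives, and $\dot Z(t-)\le\dot Z(t+)$.
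- (P2) On an interval carrying no $\mu_s$-mass, $Z$ is convex, and strictly convex where it is positive.

### 3.2. Proof of Theorem 2.2

For the schedule $\tau(\theta)=\theta+a$ we have $S_s(t)=G(s+a-t)$. The best responses are therefore $Z_s(t)=z^a(s+a-t)$, where $z^a$ minimizes
$$j_a(z):=\int_0^T G\Big(\kappa z'^2+U(z)+h\big(cz^2-w(a)z\big)\Big)dr$$
among functions on $(0,\infty)$ that vanish on $[a,\infty)$. The selling pressure $x$ units of time before the burst is
$$y_a(x):=\int f(r)z^a(r+x)\,dr .$$

*Step 1: Choosing the Lifetime.* We show that $a\mapsto y_a(0)$ is continuous. Let $a_n\to a>0$. Since $j_{a_n}(z^{a_n})\le0$, the $z^{a_n}$ are bounded in the norm $(\int Gz'^2)^{1/2}$. Any subsequence has a further subsequence converging weakly, and pointwise on $(0,T]$, to some $z$ vanishing on $[a,\infty)$.

The function $(z^a-\varepsilon)^+$ is admissible for $j_{a_n}$ when $n$ is large. By lower semicontinuity,
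$$j_a(z)\le j_a\big((z^a-\varepsilon)^+\big)\le j_a(z^a)+\varepsilon\bar wG(T).$$
Thus $z=z^a$, and continuity follows by bounded convergence.

By (3.1), $y_a(0)\le\bar wa/2\kappa$. So there is $a\in(0,T]$ with $y_a(0)=\bar y$, or else $y_T(0)<\bar y$, in which case we take $a=T$. Write $z=z^a$. It remains to prove that $y_a(x)<\bar y$ for $x>0$.

*Step 2: The Case $\lambda=c=0$.* We may assume $z\not\equiv0$. The shift $z(\cdot+x)$ is admissible and differs from $z$. Since $G=F$ is nondecreasing, the shift does not increase $\int G(\kappa z'^2+U(z))dr$. Uniqueness of the minimizer then gives $y_a(x)<y_a(0)\le\bar y$.

*Step 3: The Case of Nonincreasing $h$.* We claim that $z$ is nonincreasing. Otherwise $z(r_1)<z_0<z(r_2)$ for some $r_1<r_2$ and some level $z_0>0$, which lies in the interior of the domain of $U$. Let $B_1$ be the component of $\{z<z_0\}$ containing $r_1$, and $B_2$ the component of $\{z>z_0\}$ containing $r_2$.

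Replacing $z$ by $z_0$ on $B_i$ gives an admissible function with strictly larger cost. For a subgradient $u\ge0$ of $U$ at $z_0$, convexity yields
$$\int_{B_i}G\,(z-z_0)\big(u-(w(a)-2cz_0)h\big)dr<0,\qquad i=1,2 .$$
The last factor is therefore positive somewhere on $B_1$ and negative somewhere on $B_2$. The second fact forces $w(a)>2cz_0$, so this factor is nondecreasing in $r$. This is impossible, since $B_1$ lies to the left of $B_2$.

Hence $y_a(x)\le y_a(0)\le\bar y$. Since $h$ is nonincreasing, $\{f>0\}$ is an interval with endpoints $0$ and some $\eta'\le\eta$. If $y_a(x)=\bar y$ for some $x>0$, then $z(r+x)=z(r)$ on $(0,\eta')$, so $z\equiv\bar y$ on $(0,\eta'+x)$. As $g=0$ on $(\eta',\eta'+x)$, this contradicts (P2). $\square$

## 4. The Limit of Small Trading Costs

### 4.1. Continuity of the Burst Schedule

A jump of $\tau$ is a period during which everybody knows that the bubble cannot burst.

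**Proposition 4.1.** *For every $\kappa>0$, the schedule of an ordered equilibrium is continuous.*

*Proof.* By (3.1) and the continuity of translations in $L^1$, $Y(t,\theta)$ is continuous in $\theta$, uniformly in $t$. For $t\le\tau(\theta+)$ and $s>\theta$ we have $S_s(t)>0$. Bounded convergence then shows that $Y(\cdot,\theta)$ is continuous on $(-\infty,\tau(\theta+)]$.

Suppose that $t_0:=\tau(\theta_0-)<t_1:=\tau(\theta_0+)$. Then $t_0<\theta_0+T$, so states slightly below $\theta_0$ burst endogenously. Letting $\theta\uparrow\theta_0$ and $\theta\downarrow\theta_0$ in Definition 2.1 gives
$$Y(t_0,\theta_0)=\bar y,\qquad Y(t,\theta_0)\le\bar y\quad\text{for }t<t_1. \tag{4.1}$$
The left difference quotients of $Z_s$ at $t_0$ are bounded above by (3.1). Fatou's lemma and (4.1) therefore give
$$\int_{\theta_0}^{t_0}f(s-\theta_0)\,\dot Z_s(t_0-)\,ds\ge0 .$$

No $\mu_s$ charges $(t_0,t_1)$. For $t$ in this interval and $s\in(\theta_0,t_0)$, (P1) and (P2) imply
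$$Z_s(t)\ge Z_s(t_0)+(t-t_0)\dot Z_s(t_0-).$$
The inequality is strict when $Z_s(t_0)>0$, which is the case for a positive mass of traders because $\bar y>0$. Traders with $s\ge t_0$ contribute nonnegative amounts to $Y(t,\theta_0)$. Integrating, we get $Y(t,\theta_0)>\bar y$, contrary to (4.1). $\square$

Thus $\Theta=\tau^{-1}$ is strictly increasing and $A=L\circ\Theta$. Moreover,
$$y(t):=Y(t,\Theta(t))\le\bar y,\qquad\text{with equality whenever }A(t)<T. \tag{4.2}$$
The function $A$ is continuous and of locally bounded variation, so $|dA|$ gives no mass to the level set $\{A=T\}$. Consequently,
$$y=\bar y\qquad|dA|\text{-almost everywhere}. \tag{4.3}$$

### 4.2. Aggregating the Optimality Conditions

For a measurable $z\ge0$ on $(0,\infty)$, define its volume and its holding cost by
$$V[z]:=\int_0^\infty fz\,dr,\qquad H[z]:=\int_0^\infty e^{-\lambda r}G\,U(z)\,dr .$$
In an equilibrium, let $z_t(r):=Z_{\Theta(t)+r}(t)$. This function vanishes for $r>A(t)$, and $V[z_t]=y(t)$.

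A *test profile* is a bounded measurable function $\bar z\ge0$ with compact support such that $U(\bar z)$ is bounded. We write $\bar z_t(r):=\bar z(\Theta(t)+r)$.

**Lemma 4.2.** *Take a sequence of ordered equilibria with $\kappa_n,c_n\to0$, and a test profile $\bar z$. Let $\chi_n:\mathbb R\to[0,1]$ be uniformly Lipschitz functions, supported in a fixed bounded interval that lies to the right of the support of $\bar z$. Then, omitting the index $n$,*
$$\limsup_{n}\int\chi\,e^{-\lambda\Theta}\Big\{\big(H[z_t]-H[\bar z_t]\big)dt+w(A)\big(V[\bar z_t]-y(t)\big)d\Theta\Big\}\le0, \tag{4.4}$$
$$\limsup_{n}\int\chi\,e^{-\lambda\Theta}\Big\{-H[\bar z_t]\,dt+w(A)\big(V[\bar z_t]-y(t)\big)^+d\Theta\Big\}\le0. \tag{4.5}$$

*Proof.* Only traders in a fixed bounded interval $B$ are active on the support of $\chi$. Write $\langle\,\cdot\,\rangle$ for the integral against $e^{-\lambda s}S_s(t)\,dt\,ds$ over $s\in B$ and $t>s$. From $J_s(Z_s)\le J_s(0)=0$ and (4.2),
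$$\langle\kappa\dot Z^2+U(Z)\rangle\le\bar w\int_{B-[0,T]}e^{-\lambda\theta}\,Y(\tau(\theta),\theta)\,d\theta\le C .$$
By (3.1), for every $M>0$,
$$\kappa Z^2\le\kappa M^2+\tfrac12\bar wT\,U(Z)\sup_{z\ge M}\frac z{U(z)} .$$
Since $U$ is superlinear, it follows that $\langle\kappa Z^2\rangle\to0$.

Let $N_s(t)$ be either $\bar z(s)-Z_s(t)$ or its positive part. For $\varepsilon\in(0,1)$, the path $Z_s+\varepsilon\chi N_s$ is admissible, because $\chi(s)\bar z(s)=0$. In both cases $\dot Z_s\dot N_s\le0$ and $(Z_s+N_s)^2-Z_s^2\le\bar z(s)^2$. Use the optimality of $Z_s$ and convexity, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. This gives
$$\int_s^\infty\chi\Big\{S_s\big(U(Z_s)-U(Z_s+N_s)\big)dt+w(A)N_s\,d\mu_s\Big\}\le2\kappa\int_s^\infty S_s|\dot\chi\,\dot Z_sN_s|\,dt+c\,G(T)\bar z(s)^2 .$$

Now integrate against $e^{-\lambda s}ds$ over $B$. The right-hand side is at most
$$C\langle\kappa\dot Z^2\rangle^{1/2}\langle\kappa(Z^2+1)\rangle^{1/2}+Cc,$$
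which tends to $0$. For the first choice of $N$, Fubini's theorem identifies the left-hand side with the integral in (4.4). For the second choice, use $U(Z_s)-U(Z_s+N_s)\ge-U(\bar z(s))$ and
$$\int f(s-\Theta(t))N_s(t)\,ds\ge\big(V[\bar z_t]-y(t)\big)^+$$
to obtain (4.5). $\square$

The next lemma provides the test profile.

**Lemma 4.3.** *Let $a\in[0,T]\setminus[L_-,L_+]$. There are $u,\gamma>0$ with the following property. For every $\varepsilon>0$ there are $\rho>0$ and a test profile $\bar z$, vanishing outside a compact subset of $(0,a)$, such that:*

*(a) if $a<L_-$, then $u>\ell(a)$ and $V[\bar z]\le\bar y-\gamma$;*

*(b) if $a>L_+$, then $u<\ell(a)$ and $V[\bar z]\ge\bar y+\gamma$;*

*(c) $H[z]-uV[z]\ge H[\bar z]-uV[\bar z]-\varepsilon$ for every $z\ge0$ that vanishes beyond $a+\rho$ and has $V[z]\le\bar y$.*

*Proof.* Choose $a'$ strictly between $a$ and the interval $[L_-,L_+]$, and put $u:=\ell(a')$. Let $U^*(v):=vd(v)-U(d(v))\ge0$ and
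$$\Psi(x):=\int_0^xe^{-\lambda r}G\,U^*(uh)\,dr .$$
Since $e^{-\lambda r}Gh=f$, we have $H[z]-uV[z]\ge-\Psi(x)$ whenever $z$ vanishes beyond $x$ and $V[z]<\infty$.

By (A1), $h$ is bounded away from the origin, so $z_j:=d(uh)\mathbf 1_{[1/j,\,a-1/j]}$ is a test profile. By monotone convergence,
$$uV[z_j]-H[z_j]\uparrow\Psi(a),\qquad V[z_j]\uparrow\int_0^ad(uh)f\,dr .$$
If $a<L_-$, the last integral is at most $P(a')<\bar y$. If $a>L_+$, it is at least $P(a')>\bar y$. This gives (a) and (b) for $\bar z=z_j$ and all large $j$, with a fixed $\gamma$.

If $\Psi(a)=\infty$, then (c) holds for large $j$, because its left-hand side is at least $-u\bar y$. If $\Psi(a)<\infty$, then $\Psi$ is finite slightly beyond $a$. For $a>0$ this follows from the local boundedness of $h$, and for $a=0$ from $\Psi(a')\le uP(a')$. So $\Psi$ is right-continuous at $a$, and (c) holds for small $\rho$ and large $j$. $\square$

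### 4.3. Proof of Theorem 2.3

Suppose that the theorem fails. Then there is a sequence of ordered equilibria with $\kappa_n,c_n\to0$ for which one of the following holds:

- *Case 1:* $a_n:=\inf L_n\to a<L_-$.
- *Case 2:* $a_n:=\sup L_n\to a>L_+$.

The game is invariant under time translations. We may therefore assume that $t_n:=\tau_n(0)$ satisfies $|t_n-a_n|\le1/n$.

Take $u$ and $\gamma$ from Lemma 4.3, set $\varepsilon:=\gamma|\ell(a)-u|/4$, and fix the corresponding $\bar z$ and $\rho$. Below, $\delta>0$ is small and $n$ is large given $\delta$. Constants $C$ depend on neither, and we mostly omit the index $n$. All cutoff functions are supported near $a$, so Lemma 4.2 applies to them.

*Step 1: A Bound on $\Theta$.* We claim that
$$\Theta(t_n+\delta)\le C\delta. \tag{4.6}$$
In Case 1 this follows from $\Theta(t)\le t-a_n$.

In Case 2, Lemma 4.3(b) gives $\rho'>0$ such that $0\le\Theta(t)\le\rho'$ implies $V[\bar z_t]\ge\bar y+\gamma/2$ and $w(A(t))\ge u$. Also,
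$$e^{-\lambda\Theta}H[\bar z_t]=\int e^{-\lambda s}G(s-\Theta)\,U(\bar z(s))\,ds\le C .$$
Apply (4.5) with a cutoff equal to $1$ on $[t_n,t_n+\delta]$ and supported in $[t_n-\delta,t_n+2\delta]$. We obtain
$$\tfrac12u\gamma e^{-\lambda\rho'}\min\{\rho',\Theta(t_n+\delta)\}\le C\delta ,$$
which gives (4.6) for small $\delta$.

*Step 2: Choosing the Cutoff.* Let $\chi$ be the piecewise linear tent function of height $1$ with

- support $[t_n,t_n+\delta]$ and peak at $t_n+\delta^2$ in Case 1;
- support $[t_n-\delta^2,t_n+\delta]$ and peak at $t_n$ in Case 2.

Recall that $\Theta$ is increasing and $\Theta(t_n)=0$. Where $\chi$ increases, we thus have $a_n\le A(t)\le t$ in Case 1, and $t\le A(t)\le a_n$ in Case 2. In either case $|A-a_n|\le2\delta^2$ and $|\Theta|\le2\delta^2$ there. With (4.6), this gives $|\Theta|+|A-a|\le C\delta$ on the whole support of $\chi$.

Next, $\int\chi\,dA=-\int\dot\chi\,(A-a_n)\,dt$. Where $\chi$ decreases, the integrand has a fixed sign, because $a_n$ is the infimum or the supremum of $A$. Hence
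$$\int\chi\,dA\ge-2\delta^2\ \text{ in Case 1},\qquad\int\chi\,dA\le2\delta^2\ \text{ in Case 2}. \tag{4.7}$$

*Step 3: The Contradiction.* In (4.4), bound $H[z_t]$ from below by Lemma 4.3(c). All the remaining integrands are bounded. On the support of $\chi$, the quantities $e^{-\lambda\Theta}$, $H[\bar z_t]$, $V[\bar z_t]$ and $w(A)$ tend uniformly to $1$, $H[\bar z]$, $V[\bar z]$ and $\ell(a)$, as $n\to\infty$ and then $\delta\to0$. That support has measure at most $C\delta$ under both $dt$ and $d\Theta$. Therefore
$$\limsup_n\int\chi\,\big(V[\bar z]-y(t)\big)\big(\ell(a)\,d\Theta-u\,dt\big)\le\varepsilon\delta+o(\delta).$$

Since $d\Theta=dt-dA$, (4.3) shows that the integral equals
$$\big(\ell(a)-u\big)\int\chi\,\big(V[\bar z]-y(t)\big)dt\;-\;\ell(a)\big(V[\bar z]-\bar y\big)\int\chi\,dA .$$
In Case 1 we have $A<T$, and so $y=\bar y$, on the support of $\chi$. In Case 2 we have $y\le\bar y$. By Lemma 4.3(a) and (b), the first term is in both cases at least $\gamma|\ell(a)-u|\delta/2=2\varepsilon\delta$. By (4.7), the second term, taken with its sign, is at least $-C\delta^2$.

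Thus $2\varepsilon\delta\le\varepsilon\delta+o(\delta)$, which is false for small $\delta$. $\square$

## 5. Revisiting the Quadratic Model

Here $U(z)=\phi z^2$, $c=\kappa\omega$, $w=\ell+b/\omega$ and $\bar y=m/2\phi$. Since $\int Z^2d\mu_s=2\int S_sZ\dot Z\,dt$, the cost (2.1) becomes
$$J_s(Z)=\kappa\int S_s(\dot Z+\omega Z)^2dt-\int w(A)Z\,d\mu_s .$$
Take $\dot Z+\omega Z$ as the control, apply Fubini's theorem to the second term, and minimize pointwise. We find
$$Z_s(t)=\int_s^tK(t-v)\,q_s(v)\,dv,\qquad q_s(v):=\frac{1}{2\phi S_s(v)}\int w(A(t'))K(t'-v)\,\mu_s(dt'). \tag{5.1}$$
So each trader moves at rate $\omega$ towards a forward-looking target, as in [4, 9].

### 5.1. Proof of Theorem 2.5(i) and (ii)

We have $d(v)=v/2\phi$, so $P=\ell I/2\phi$ on $(0,T]$. Also $f/F\le h\le e^{\lambda\eta}f/F$.

If $\int f^2/F=\infty$, then by (A1) the divergence occurs at the origin. Hence $P=\infty$ on $(0,T]$ and $L_\pm=0$. Otherwise $P$ is continuous and strictly increasing with $P(0)=0$, so $L_-=L_+>0$. Part (i) now follows from Theorem 2.3.

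For $\tau(\theta)=\theta+a$, formula (5.1) gives $q_s(v)=w(a)(K*g)(r)/(2\phi G(r))$ with $r=s+a-v$. In the notation of Section 3.2,
$$y_a(x)=\frac{w(a)}{2\phi}\int_0^a\frac{(K*f)(r-x)\,(K*g)(r)}{G(r)}\,dr .$$
The function
$$E(a):=y_a(0)=\frac{w(a)I_\kappa(a)}{2\phi}$$
is continuous and strictly increasing, and $E(0)=0$. So $L_\kappa$ is the only possible stationary lifetime.

If $h$ is nonincreasing, it is an equilibrium lifetime by Theorem 2.2. If $\lambda=0$, the Cauchy–Schwarz inequality and $F(r)\ge F(r-x)$ give, for $0<x<a$,
$$y_a(x)\le\frac{w(a)}{2\phi}\sqrt{I_\kappa(a-x)\,I_\kappa(a)}<y_a(0).$$
Since $y_a(x)=0$ for $x\ge a$, the threshold is not reached before the burst. This proves (ii). $\square$

### 5.2. Proof of Theorem 2.5(iii)

The assumption on $\sqrt F$ implies that $f$ is Lipschitz and that $L^*>0$. Fix an ordered equilibrium and put
$$a_-:=\inf L,\qquad a_+:=\sup L,\qquad D:=a_+-a_- .$$
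By part (i), $D\to0$ as $\kappa\to0$, uniformly over equilibria, and we may assume $a_-\ge L^*/2$ and $\omega\ge1$. We must show that $D=0$, so we may also assume $a_-<T$. Constants $C$ depend neither on $\kappa$ nor on the equilibrium, while $C_\kappa$ may depend on $\kappa$.

Set $q_s=0$ outside $[s,e_s)$, and extend $Z_s$ beyond $e_s$ by (5.1). This does not change $Y(t,\theta)$ for $t\le\tau(\theta)$. For a bounded function $\psi$ supported in $[0,\eta]$, let
$$Y_\psi(t,\theta):=\int\psi(s-\theta)Z_s(t)\,ds,\qquad Q(t,\theta):=\int f(s-\theta)\,q_s(t)\,ds .$$
The $q_s$ are bounded by $\omega\bar w/2\phi$, and $q_s$ is continuous at $t$ unless $s\in\{t,\Theta(t)\}$. Hence $Y$ is continuously differentiable, with
$$\partial_tY=\omega(Q-Y),\qquad\partial_\theta Y=-Y_{f'} .$$
Let $R(t):=(\partial_tY+\partial_\theta Y)(t,\Theta(t))$. Along the curve $(t,\Theta(t))$, the chain rule gives
$$dy=\partial_tY\,dt+\partial_\theta Y\,d\Theta=R\,dt-\partial_\theta Y\,dA. \tag{5.2}$$

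*Step 1: Nearly Extremal Times.* We claim that for every $\varepsilon\in(0,T-a_-)$ there are times $t_+$ and $t_-$ with
$$A(t_+)>a_+-\varepsilon,\quad R(t_+)\le\varepsilon,\qquad\qquad A(t_-)<a_-+\varepsilon,\quad R(t_-)\ge-\varepsilon. \tag{5.3}$$

On the open set $\{A<T\}$ we have $dy=0$. There we also have $\partial_tY\ge0$, because the burst is a first hitting time. As $\Theta$ is strictly increasing, (5.2) shows that on this set
$$-C_\kappa\le\partial_\theta Y\le0,\qquad R\,dt=\partial_\theta Y\,dA .$$

Suppose that $R>\varepsilon$ on $O:=\{A>a_+-\varepsilon\}$. The singular part of $dA=dt-d\Theta$ is nonpositive, so $dA\le-(\varepsilon/C_\kappa)dt$ on $O\cap\{A<T\}$. Going backwards in time from a point of $O$, we therefore stay in $O$, and $A$ reaches $T$ and remains there. On that half-line (5.2) gives $dy\ge\varepsilon\,dt$, which contradicts $0\le y\le\bar y$.

Suppose that $R<-\varepsilon$ on $\{A<a_-+\varepsilon\}$. There $\partial_\theta Y\le R<0$, so $dA\ge(\varepsilon/C_\kappa)dt$. Going backwards in time, $A$ becomes negative, which is impossible. This proves (5.3).

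*Step 2: Comparison with a Stationary Schedule.* Let $t$ be either $t_+$ or $t_-$. Translate time so that $\Theta(t)=0$, and write $a:=t=A(t)$. A superscript $a$ denotes quantities computed from the schedule $\theta\mapsto\theta+a$. All functions are evaluated at $(a,0)$. Then $Y^a=E(a)$. Also $R^a=0$, because $Y^a(t,\theta)$ depends only on $t-\theta$.

Put
$$\nu:=\frac1{I(a)}\int_0^af'h\,dr,\qquad\psi:=f'-\nu f,$$
so that $\int_0^a\psi h\,dr=0$. Subtracting $R^a$ from $R$ gives
$$R=\omega(Q-Q^a)+(\omega+\nu)\big(E(a)-y(t)\big)-\big(Y_\psi-Y_\psi^a\big). \tag{5.4}$$

The first term depends only on the future. Indeed,
$$Q=\frac{\omega}{2\phi}\int_0^a\frac{f(s)}{G(s)}\int_0^\infty g(s-\theta)\,w(L(\theta))\,e^{-\omega(\theta+L(\theta)-a)}\,d\theta\,ds .$$
The function $w$ is increasing, while $x\mapsto w(x)e^{-\omega x}$ is nonincreasing because $\ell'\le b$. At $t_+$ we have $L\le a+\varepsilon$ everywhere, and hence $Q\ge e^{-\omega\varepsilon}Q^a$. At $t_-$ we have $L\ge a-\varepsilon$ everywhere, and hence $Q\le e^{\omega\varepsilon}Q^a$.

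The last term in (5.4) depends on the past and has no sign. It is controlled by the following estimate, proved in the Appendix.

**Lemma 5.1.** *We have $|\nu|\le C$ and $|Y_\psi-Y_\psi^a|\le CD(1+\omega D)$.*

*Step 3: Conclusion.* Take $\kappa$ so small that $\omega+\nu\ge\omega/2$. Recall that $y(t_+)\le\bar y=y(t_-)$. Insert (5.3) and the bounds of Step 2 into (5.4), and let $\varepsilon\downarrow0$ with $\kappa$ fixed. We obtain
$$E(a_+)-\bar y\le CD(\omega^{-1}+D),\qquad\bar y-E(a_-)\le CD(\omega^{-1}+D).$$
On the other hand,
$$E(a_+)-E(a_-)\ge\frac{\min\ell'}{2\phi}\,I_\kappa(L^*/2)\,D,$$
and $\liminf_{\kappa\to0}I_\kappa(L^*/2)\ge I(L^*/2)>0$ by Fatou's lemma. Thus $D\le CD(\omega^{-1}+D)$. Since $\omega^{-1}+D\to0$ uniformly over equilibria, $D=0$ for small $\kappa$. Part (ii) identifies the lifetime, and Lemma 3.1 determines the strategies. $\square$

### 5.3. Discussion

The first two remarks show that both the hidden start date and the trading cost matter.

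**Remark 5.2 (A known start date).** Suppose that $\theta$ is public and the lifetime is a known number $L$, as in [12]. The derivation of (5.1) applies with $\mu_s$ a point mass. The condition $Y\le\bar y$ at the burst becomes
$$\big(b+\omega\ell(L)\big)\int_0^L\big(1-e^{-2\omega(L-r)}\big)f(r)\,dr\le2m .$$
Hence $L\to0$ as $\kappa\to0$, for every entry density satisfying (A1).

**Remark 5.3 (No trading cost).** Let $\kappa=c=0$, so that positions may jump. Suppose that $h$ is nonincreasing and $L^*>0$. When $\Theta$ is Lipschitz, pointwise minimization in (2.1) gives
$$Z_s=\frac{\ell(A)\,h(s-\Theta)\,\Theta'}{2\phi}$$
after entry, where we use the left derivative of $\Theta$.

Fix any $0<a_1<a_2<L^*$. Let $L$ be the periodic, left-continuous function that decreases from $a_2$ to $a_1$ along $L'=\ell(L)I(L)/m-1$ and then jumps back to $a_2$. The resulting schedule is ordered. During its jumps $Y=0$. At all other times,
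$$Y(t,\theta)=\frac{\bar y}{I(A(t))}\int_0^{t-\theta}f(r)\,h\big(r+\theta-\Theta(t)\big)dr .$$
This equals $\bar y$ for $\theta=\Theta(t)$ and is strictly smaller for $\theta>\Theta(t)$. So every choice of $a_1$ and $a_2$ gives an ordered equilibrium. By Theorem 2.3, none of these is a limit of ordered equilibria with positive trading costs.

**Remark 5.4 (How many traders know).** Let $\ell(a)=\beta ba$, where $\beta$ is a constant loss amplitude. By the Cauchy–Schwarz inequality,
$$I(a)\ge4\int_0^a\big((\sqrt F)'\big)^2dr\ge\frac{4F(a)}a .$$
Theorem 2.5(i) then bounds the fraction of traders who have entered by the time of the crash:
$$F(L^*)\le\frac{1-\zeta/x^*}{4\beta}.$$
Equality holds for $\lambda=0$ and $F(r)=(r/\eta)^2$, provided that $L^*<\min(\eta,T)$. For the same data, $L^*=\eta(1-\zeta/x^*)/4\beta$ whenever this number lies in $[\eta,T]$. With small $\beta$ and large $T$, the bubble therefore lives long after every trader knows about it, although all of them are free to sell short.

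## 6. Concluding Remarks

When entry times are private, continuous trading is compatible with a lasting bubble and a crash whose date no trader knows. Among ordered equilibria, vanishing trading costs select the lifetime at which frictionless selling pressure reaches the threshold. In the quadratic model, the way the very first traders arrive decides whether that lifetime is positive.

We have not treated schedules that fail to be strictly increasing. Exact uniqueness is proved only in the quadratic model, for regular data and small trading costs. Finally, the price in our model carries no information. With the permanent impact and entry-dependent trend of [12], it would become a noisy signal of the start date, and it would be interesting to know how much of the bubble survives that signal.

## Appendix A. Proof of Lemma 5.1

A nonnegative function $j$ on $\mathbb R$ with $M$-Lipschitz derivative satisfies $0\le j(r)+xj'(r)+Mx^2/2$ for all $x$. This gives Glaeser's inequality $j'^2\le2Mj$. Apply it to $j=\sqrt F$, and use $f=2jj'$, $f'=2j'^2+2jj''$ and $F\le G$. We get
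$$f+g\le CG^{3/4},\qquad|f'|+|g'|\le CG^{1/2}. \tag{A.1}$$
In particular $f'h$ is bounded. Since $I(a)\ge I(L^*/2)>0$, it follows that $|\nu|\le C$, and then $|\psi|\le CG^{1/2}$.

On the convex set $\{0\le v\le T,\ \vartheta\le\min(0,\theta)\}$, define
$$k(v,\vartheta,\theta):=\int_0^v\frac{\psi(s)\,g(s-\theta)}{G(s-\vartheta)}\,ds .$$
There $G(s-\vartheta)$ dominates both $G(s)$ and $G(s-\theta)$. By (A.1), the integrand and its derivatives in $\vartheta$ and $\theta$ are bounded by $C$. So $k$ is bounded and $C$-Lipschitz. By the choice of $\nu$, we have $k(a,0,0)=0$. Hence
$$|k(a-x,-x,r-x)|\le C(x+r),\qquad 0\le x\le a,\ r\ge0. \tag{A.2}$$

By (5.1) and Fubini's theorem,
$$2\phi\,Y_\psi=\int_0^aK(x)\int_0^\infty w(L(\theta))\,K(\tau(\theta)-v)\,k(v,\Theta(v),\theta)\,dr\,dx,$$
where $v=a-x$ and $\theta=\Theta(v)+r$. For $Y_\psi^a$, the inner integrand is $w(a)K(r)\,k(v,-x,r-x)$.

All lifetimes lie in an interval of length $D$ that contains $a$. Therefore
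$$|L(\theta)-a|\le D,\qquad|\Theta(v)+x|\le D,\qquad|\tau(\theta)-v-r|\le D .$$
Let $K_D(r):=K((r-D)^+)$. Since $\tau(\theta)\ge v$, both $K(\tau(\theta)-v)$ and $K(r)$ are at most $K_D(r)$, and they differ by at most $\min(1,\omega D)K_D(r)$. By (A.2), the two inner integrands thus differ by at most
$$CK_D(r)\big(D+\min(1,\omega D)(x+r)\big).$$

Finally,
$$\int_0^\infty K_D\,dr=1+\omega D,\qquad\int_0^\infty rK_D\,dr\le(1+\omega D)(D+\omega^{-1}),\qquad\int_0^\infty xK\,dx=\omega^{-1}.$$
Combining these bounds,
$$|Y_\psi-Y_\psi^a|\le C(1+\omega D)\big(D+\min(1,\omega D)(D+2\omega^{-1})\big)\le4CD(1+\omega D).\qquad\square$$
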